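# Optimal Depth and a Blind Zone for Prototype Emergence in Modern Hopfield Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense Hopfield network that stores only the leaves of a tree of correlated patterns can develop energy minima at their unseen ancestors. We determine how deep the tree can be, optimizing over all activation functions. For $N$ neurons, parent–child correlation $q$ and polynomial branching, the greatest depth at which every level is stable is $\log(N/\log N)/\log(1/q)+O(1)$. This is four times the depth previously known to be attainable, and it is reached by the multi-spin Hebb rule without self-interactions. To leading order, monomials reach half of it, and no monotone or convex activation does better. In deeper trees a blind zone opens: the top and bottom levels can be stable together, while no activation makes the levels between them reliably stable.

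***Introduction —*** An associative memory stores patterns as minima of an energy [1]. In dense associative memories this energy applies an activation function to the overlap with each pattern, and sharpening the activation raises the capacity from linear to polynomial or exponential [2–4]. For independent patterns, the benefit of sharpness is well understood.

Structured data pose a different problem, because the desired minima may never appear in the training set. Cowsik and Sriram [5] generate patterns along a tree, store only the leaves, and ask whether the ancestors become local minima. For a monomial activation and slightly superlinear branching, they show that this happens up to depth $(\frac14-\epsilon)\log N/\log(1/q)$. That limit comes from the range of validity of their moment expansion, so it does not tell us whether the network itself has a limit.

We ask two questions. 1) If the activation may be any function at all, how deep a hierarchy can the network hold? 2) When the hierarchy is too deep, which levels are lost? For the branching used in [5], we answer the first to within a bounded number of levels. The answer to the second is that the middle levels are lost, even though the levels above them are less correlated with the data.

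We briefly place this among earlier results. Networks for ultrametric patterns go back to [6]. Recovery of one level of archetypes from noisy examples has been analyzed for quadratic, polynomial and exponential energies [7–9]. Recent work also treats block-correlated patterns [10] and layered architectures [11]. To our knowledge, [5] is the best previous bound on the depth, and no upper bound was known.

Our optimal energy is the classical multi-spin model [12]. The data model is broadcasting on a tree, from which we borrow the random-cluster representation [13] and the Kesten–Stigum comparison of signal with leaf noise [14]. The closest precedents for our impossibility results are Mossel's separation of deep from local and shallow classifiers on such data [15], and the lower bounds for leaf counts and kernel regression in [16,17]. Those works concern inference of labels or of the root. We study local minima of an arbitrary one-layer energy, far above the Kesten–Stigum threshold.

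***Model Description —*** We use the data model of [5]. The tree has degree $K$ and depth $h$, and each node $v$ carries a prototype $\mathbf g^v\in\{\pm1\}^N$. A child copies its parent and flips each bit with probability $p<1/2$. We write $q=1-2p$. A node at distance $\ell$ from the root has *level* $\ell$ and *height* $t=h-\ell$. The leaves $\boldsymbol\xi^\mu$ define the energy

$$E(\boldsymbol\sigma)=-\sum_\mu F(\boldsymbol\xi^\mu\cdot\boldsymbol\sigma).\tag{1}$$

The activation $F$ is arbitrary. It may depend on $N,K,h,p$ and on the level being tested, but not on the sampled patterns. Increasing functions of (1), such as log-sum-exp energies, have the same minima and are also covered. A prototype is *stable* if every single spin flip strictly raises the energy.

We fix $p$ and allow $\log^3N\le K\le N^{O(1)}$. All our thresholds are expressed through

$$h_*=\frac{\log(N/\log K)}{\log(1/q)}.\tag{2}$$

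***Depth Capacity and the Optimal Activation —*** Say that a network *holds* the hierarchy if each given prototype, at every level, is stable with probability $1-o(1)$. Theorem 6 of the Supplemental Material shows that the greatest depth held by any activation satisfies

$$h_*-O\!\left(\frac{\log N}{\log K}\right)\le h_{\max}\le h_*+4.\tag{3}$$

The two sides agree to leading order throughout our range of $K$. They differ by $O(1)$ when $K=N^{\Theta(1)}$.

The lower bound is attained by the $k$-spin Hebb rule,

$$F_k(\boldsymbol\xi\cdot\boldsymbol\sigma)=\sum_{i_1<\dots<i_k}\xi_{i_1}\sigma_{i_1}\cdots\xi_{i_k}\sigma_{i_k},\qquad (K-1)q^k\approx1.\tag{4}$$

As a function of the overlap, $F_k$ is a Krawtchouk polynomial. Its minima are also attractors: one synchronous update recovers a prototype from a random cue with any fixed positive correlation.

The intuition is as follows. Summing $F_k$ over the children of a node gives, on average, $(K-1)q^k$ times $F_k$ of the node itself. When this factor is one, storing the leaves resembles storing every node with equal weight. The usual capacity condition $K^h\lesssim\binom Nk$ then gives (2).

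A monomial does not reproduce itself in this way. Its self-interactions are terms of lower order, and these take over after many generations. Theorem 8 shows that the same obstruction affects every activation with a bounded number of turning points, including rectified powers and exponentials. To exceed half of the optimal depth at leading order, an activation must oscillate.

| Activation | Depth held, in units of $\log N/\log(1/q)$ |
|---|---|
| Monomial, range established in [5] | below $1/4$ |
| Best monomial | $1/2+o(1)$ |
| Any monotone or convex function | at most $1/2+o(1)$ |
| Best of all functions, attained by (4) | $1+o(1)$ |

***The Blind Zone —*** Now let $h$ be any larger multiple of $\log N$. Theorem 7 shows that, up to $o(\log N)$ levels at the boundary, a level can be made stable precisely when

$$\min(t,\ell)<h_*/2.\tag{5}$$

One activation, a sum of two Hebb rules, stabilizes all of these prototypes at once. In the remaining levels, a prototype is stable with probability at most $1/2+o(1)$ for every $F$, even one designed for that level alone. The constant $1/2$ is optimal, because the parity activation $F_N$ turns half of all configurations into minima.

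A large variance does not prove such a statement, since for general $F$ the variance can come from very rare events. We instead split the energy gap into the contribution of one percolation cluster and a sum with independent random signs. The second part has two sources of noise, the individual leaves and the large families near the root. An interpolation inequality shows that the signal of a middle level is always dominated by one of them.

***Discussion —*** The blind zone is a limitation of the energy (1), since the data still contain the missing levels. In the spirit of [15], one can group patterns whose overlap exceeds $q^3N$, take a majority in each group, and repeat. If the tree has $V$ nodes, Hoeffding's inequality bounds the failure probability by $V^2e^{-cN}+NVe^{-cK}$. For $K\asymp N$ this recovers trees of depth of order $N/\log N$, whereas one layer holds only order $\log N$ levels.

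Our upper bounds concern the exact prototypes. We do not exclude minima that are only partly correlated with a prototype in the blind zone. It would also be interesting to determine how the depth capacity grows with the number of layers in a stacked memory.

---

# Supplemental Material

## S1. Energy Gap and Cluster Formalism

**Definition 1 (Hierarchical Memories with a General Activation).** The root has $K$ children, every other internal node has $b=K-1$ children, and the leaves are at level $h\ge1$. The root pattern is uniform on $\{\pm1\}^N$. Along each edge, each bit is flipped independently with probability $p\in(0,1/2)$. The energy is (1), with $F$ any deterministic real function.

Throughout, $N\to\infty$ and $\log^3N\le K\le N^A$ with $A$ fixed. Constants may depend on $q$, $A$ and other parameters declared fixed, but never on $F$, $K$, $h$ or the node. The number of nodes is $V\le K^{h+1}$. We set

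$$\lambda=\log\frac1q,\qquad \chi=\frac{\log N}{\log K}\ge\frac1A,\qquad w=\chi+\log\log N,$$

$$a_0=\Big\lceil\frac{\log\log N}{\lambda}\Big\rceil,\qquad d_0=\Big\lceil\frac{\log N}{2\lambda}\Big\rceil,\qquad d_1=d_0+3a_0.$$

Thus $Nq^{2d_0}\le1$ and $\sqrt N q^{d_1}\le\log^{-3}N$. Both $d_0$ and $d_1$ equal $h_*/2+O(\log\log N)$.

Besides the Hoeffding, Azuma and Paley–Zygmund inequalities, we use three published results.

- **(T1)** [18] For martingale differences $X_k$ and $r\ge2$, $\|\sum X_k\|_r^2\le(r-1)\sum\|X_k\|_r^2$.
- **(T2)** [19] Let $T_\rho$ be the noise operator on the uniform cube. Then $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. If $\rho^2\le1/3$, then also $\|T_\rho f\|_4\le\|f\|_2$.
- **(T3)** [20] For independent uniform signs $\epsilon_k$, reals $z_k$ and $\gamma>0$, we have $\mathbb P(|\sum\epsilon_kz_k|\le\gamma)\le C\big(\sum\min(z_k^2/\gamma^2,1)\big)^{-1/2}$.

### A. The Gap

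Fix a node $v$ of level $\ell$ and height $t$, and let $v=v_0,v_1,\dots,v_\ell$ be its path to the root. Fix a site $i$ and put $N'=N-1$. For each node $u$ define

$$y^u=g_i^ug_i^v,\qquad x^u=(g^u_{i'}g^v_{i'})_{i'\ne i}\in\{\pm1\}^{N'}.$$

These are products of the edge noise along the path from $v$ to $u$. Hence the $N$ coordinates are independent broadcast processes started from $+1$ at $v$. If $u$ is at distance $d$ from $v$, then $x^u$ has *bias* $q^d$, meaning independent coordinates of that mean. Its density with respect to the uniform measure has squared $L^2$ norm

$$(1+q^{2d})^{N'}\le\exp(Nq^{2d}).\tag{S1}$$

We write $\mathbb E_0$ for the uniform average.

Let $S(x)$ be the sum of the coordinates of $x$. Flipping spin $i$ of $\mathbf g^v$ changes the energy by

$$\Delta=\sum_\mu y^\mu D(x^\mu),\qquad D=F(S+1)-F(S-1).\tag{S2}$$

The number of *turning points* of $F$ is the number of sign changes of $D$ as a function of $S$, ignoring zeros. A monotone function has none and a convex function has at most one.

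For the Hebb rule we also allow a noisy cue. Fix $\rho_0\in(0,1]$ and flip each bit of $\mathbf g^v$ independently with probability $(1-\rho_0)/2$. Replace $\mathbf g^v$ by this cue in the definition of $x^u$, which then has bias $\rho_0q^d$. If $\Delta>0$, updating spin $i$ of the cue gives $g_i^v$. Stability is the case $\rho_0=1$.

Let $e_j$ be the elementary symmetric polynomial of degree $j$, and let $P_j=e_j/\binom{N'}j$. For $F=F_{j+1}$ we have $D=2e_j$, a positive multiple of $P_j$.

**Lemma 2 (Moments of the Hebbian Gap).** Let $1\le j\le\log^2N$ and $2\le r\le\log^3N$. Put

$$\beta=bq^{j+1},\qquad\eta_j=2\sqrt{rj/N'},\qquad\kappa=16^{\lambda j/\log N},\qquad\theta=\kappa bq^{2j+1}.$$

If $\theta\le1/2$ and $\kappa\le b^{1/4}$, then for large $N$ and a constant $C_0\ge1$,

$$\Big\|\sum_\mu y^\mu P_j(x^\mu)-\beta^t\rho_0^j\Big\|_r\le C_0\Big(\theta+\kappa\sqrt{\frac rb}+N^{-1/4}\Big)\beta^t\rho_0^j+C_0\sqrt r\,b^{h/2}(2\eta_j)^j.$$

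All lemmas are proved in Sec. S3.

### B. Clusters

In this subsection and in all upper bounds, $\rho_0=1$. Generate $y$ as in [13]. Each edge is *open* with probability $q$. An open edge copies $y$ and a closed edge resamples it uniformly. For a cluster $\mathcal C$ of open edges, let $Z_{\mathcal C}$ be the sum of $D(x^\mu)$ over the leaves in $\mathcal C$. Then

$$\Delta=Z+R,\qquad R=\sum_{\mathcal C\not\ni v}\epsilon_{\mathcal C}Z_{\mathcal C},$$

where $Z$ is the sum for the cluster of $v$ and the $\epsilon_{\mathcal C}$ are independent uniform signs. Given $x$ and the clusters, $R$ is symmetric. Therefore

$$\mathbb P(\mathbf g^v\text{ is stable})\le\mathbb P(\Delta>0)\le1-\tfrac12\,\mathbb P(|R|>|Z|).\tag{S3}$$

When bounding $\mathbb P(\Delta>0)$ we may assume that $D$ never vanishes. There are finitely many outcomes, so a small enough perturbation of $D$ preserves every strict inequality $\Delta>0$. The perturbation can be chosen to add no sign change. By continuity there is then a scale $\tau>0$ with

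$$\mathbb E_0\min(D^2/\tau^2,1)=b^{1/2-h}.\tag{S4}$$

Truncating at this scale is what allows us to treat arbitrary activations.

**Lemma 3 (Distant Pairs).** Let $u,u'$ be at the same distance $d\ge d_1$ from $v$, and at distance $2s\ge0$ from each other. Let $x$ be uniform and let $x'$ be a $q^{2s}$-correlated copy. Uniformly over functions $0\le f\le1$,

$$\mathbb Ef(x^u,x^{u'})=(1+o(1))\,\mathbb Ef(x,x')+O(b^{-3d}).$$

In particular, a leaf at distance $d\ge d_1$ satisfies

$$\mathbb E\min(D(x^\mu)^2/\tau^2,1)\le2b^{1/2-h}+O(b^{-3d}).\tag{S5}$$

For a non-root node $u$, let $Y^u[f]$ be the sum of $f(x^\mu)$ over the leaves below $u$ that are joined to $u$ by open edges. Let $Y_s[f]$ be the same variable for a node of height $s$ when $x^u$ is drawn uniformly and then broadcast downward.

**Lemma 4 (Noise Floor).** Suppose $\ell\ge1$, $a_0\le L\le h$ and $\ell+L\ge d_1$. If $b^L\,\mathbb E\min(Y_{h-L}[D]^2/\gamma^2,1)\to\infty$, then $\mathbb P(|R|\le\gamma)\to0$.

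Taking $L=h$ and using (S4) gives the noise from individual leaves:

$$\mathbb P(|R|\le\tau)\to0\qquad\text{if }\ell\ge1\text{ and }h\ge d_1.\tag{S6}$$

**Lemma 5 (Interpolation Between Levels).** Let $H\ge1$ and $0\le\rho\le q^H$. Let $\hat f(I)$ be the coefficients of $f$ in the basis $\prod_{i'\in I}(x_{i'}-\rho)/\sqrt{1-\rho^2}$, and put $W(s)=\sum_Iq^{2s|I|}\hat f(I)^2$. Suppose that

$$W(0)\le\Lambda^2b^{-H},\qquad W(H)\le\Lambda^2(bq)^{-2H}.$$

Then for $0\le s\le H$,

$$W(s)\le\Lambda^2b^{s-H}(bq)^{-2s},\qquad\mathbb EX^2\le\frac{\Lambda^2b^{s-H}}{1-q}.$$

Here $X$ is $Y^u[f]$ for a node $u$ of height $s$, with the sum restricted to any fixed set of leaves of bias $\rho$. When $\rho=0$, it is $Y_s[f]$.

## S2. Stability Thresholds

### A. All Levels

**Theorem 6 (Optimal Depth).**

(a) Let $F=F_k$ with $k=\lfloor\lambda^{-1}\log b\rfloor$. If $h\le h_*-C\chi$, each given prototype is stable with probability $1-o(1)$. If $h\le h_*-Cw$, all prototypes are simultaneously stable with probability $1-o(1)$. Both statements also hold for one-step recovery from a random cue of fixed correlation $\rho_0$, with one cue per prototype.

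(b) Fix an integer $a\ge0$. If $h\ge h_*+4+2a$, then for every $F$ a prototype of height $\lceil h_*/2\rceil$ is stable with probability at most $\frac12(1+q^{a+1})+o(1)$.

*Proof.* (a) Apply Lemma 2 with $j=k-1$. Then $\beta\ge1$, $\kappa\le16^A$, $\theta=O(1/b)$ and $q^j\le(bq^2)^{-1}$. For a constant $C'\ge1$,

$$(2\eta_j/\rho_0)^2\le C'r\,\frac{\log K}N=q^{h'},\qquad h'=h_*-\lambda^{-1}\log(C'r)>0.$$

Since $q^{-h'}\le N$, this gives $(2\eta_j/\rho_0)^{2j}\le N^2b^{-h'}$. Suppose that

$$h+1\le h'-2\log N/\log b.\tag{S7}$$

Then $b^{h/2}(2\eta_j)^j\le b^{-1/2}\beta^t\rho_0^j$, so the relative $L^r$ error in Lemma 2 is $O(\sqrt{r/b}+N^{-1/4})$.

First take $r=10(1+\chi)$. Condition (S7) holds if $h\le h_*-C\chi$. As $K\ge\log^3N$, the relative error is at most $\min(K,N)^{-1/5}$. Markov's inequality gives $\mathbb P(\Delta\le0)\le N^{-2}$, and we sum over the $N$ sites.

Next take $r=\log(N^2V)=O(\log N\log K)$. Condition (S7) holds if $h\le h_*-Cw$. Here

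$$r/b=O(K^{-2/3}\log K),\tag{S8}$$

so the relative error is at most $1/e$. Thus $\mathbb P(\Delta\le0)\le(N^2V)^{-1}$, and we sum over all sites and nodes.

(b) For $t=\lceil h_*/2\rceil$ we have $Nq^{2t}\le\log K$ and $h\ge2t+2a+2$. With probability $1-q^{a+1}$ the cluster of $v$ misses $v_{a+1}$. On that event,

$$\min(|Z|/\tau,1)\le\sum_{\mu\text{ below }v_a}\min(|D(x^\mu)|/\tau,1).$$

The sum runs over $b^{t+a}$ leaves, each at distance at least $t$ from $v$. By Cauchy–Schwarz, (S1) and (S4), its mean is at most

$$b^{t+a}\,b^{1/4-h/2}\sqrt K\le b^{-3/4}\sqrt K\to0.$$

Hence $\mathbb P(|Z|\ge\tau)\le q^{a+1}+o(1)$. Since $h\ge d_1$, the claim follows from (S6) and (S3). ∎

Part (b) with $a=0$ and part (a) give (3).

### B. Individual Levels

**Theorem 7 (Blind Zone).**

(a) Fix $B$ and let $h\le B\log N$. There is a positive combination of two Hebb rules for which, with probability $1-o(1)$, all prototypes with $\min(t,\ell)\le h_*/2-Cw$ are simultaneously stable.

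(b) For every $h$ and every $F$, a prototype with $\min(t,\ell)\ge h_*/2+C\log\log N$ is stable with probability at most $1/2+o(1)$.

*Proof.* (a) Take $\rho_0=1$, $r=\log(N^2V)$ and

$$j_1=\Big\lceil\frac{\log b}{2\lambda}\Big\rceil+C_1,\qquad j_2=\Big\lceil\frac{\log N\log b}{\log\log N}\Big\rceil.$$

For $j_1$ and large $N$ we have $\kappa\le16^A$ and $\theta\le16^Aq^{2C_1}$. Choose the integer $C_1$ so that $C_0\theta\le1/4$. For $j_2$ we have $\kappa=b^{o(1)}$ and $\theta\to0$. In both cases $\kappa\sqrt{r/b}\to0$ by (S8).

Combine $F_{j_1+1}$ and $F_{j_2+1}$ so that $D=\sum_j(2\eta_j)^{-j}P_j$, with $j\in\{j_1,j_2\}$. Lemma 2 gives

$$\|\Delta-\Sigma\|_r\le(\tfrac14+o(1))\Sigma+2C_0\sqrt r\,b^{h/2},\qquad\Sigma=\sum_j(bq)^t\Big(\frac{q^t}{2\eta_j}\Big)^j.$$

If $\Sigma\ge b^{(h+1)/2}$, the relative error is at most $1/e$, and the union bound of Theorem 6(a) applies. It remains to check this inequality.

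Define $t'$ by $q^{t'}=N^{-1/2}\log^3N$. Then $t'\ge h_*/2-3\lambda^{-1}\log\log N$. For both degrees $2\eta_j\le q^{t'}$, so $\Sigma\ge(bq)^tq^{(t-t')j}$.

- If $t\le t'-B\lambda^{-1}\log\log N$, the degree $j_2$ gives $\Sigma\ge b^{B\log N}\ge b^{(h+1)/2}$.
- We have $q^{j_1}=b^{-1/2}e^{O(1)}$ and $t,t'=O(\log N)$. So the degree $j_1$ gives $\Sigma\ge b^{(t+t')/2}N^{-O(1)}$, which suffices if $\ell\le t'-C\chi$.

(b) Choose $C$ so that $\min(t,\ell)\ge d_0+4a_0$. Put $H=h-a_0$ and $f=D\,\mathbf 1\{|D|\le\tau\}$. Define $W$ as in Lemma 5 with $\rho=0$, and set

$$\Lambda=\max\{\tau,\ (bq)^HW(H)^{1/2}\}.$$

By (S4), $W(0)\le\tau^2b^{1/2-h}\le\Lambda^2b^{-H}$, so Lemma 5 applies. Fix an integer $c_1$ with $q^{2c_1}\le1/3$, and let $\gamma=\Lambda b^{-c_1}/2$. By (S3), it suffices to show that $|R|>\gamma\ge|Z|$ with probability $1-o(1)$.

*The noise exceeds $\gamma$.* If $\Lambda=\tau$, this follows from (S6). Otherwise let $G=(bq)^HT_{q^H}f$, the conditional mean of $Y_H[f]$ given its starting pattern. Then $\|G\|_2=\Lambda$. By (T2) and Lemma 5,

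$$\|G\|_4\le(bq)^HW(H-c_1)^{1/2}\le\Lambda b^{c_1/2}.$$

Jensen's and Hölder's inequalities now give

$$\mathbb E|Y_H[f]|\ge\|G\|_1\ge\|G\|_2^3/\|G\|_4^2\ge2\gamma.$$

Lemma 5 also gives $\mathbb EY_H[f]^2\le\Lambda^2/(1-q)$. By Paley–Zygmund,

$$\mathbb P(|Y_H[f]|\ge\gamma)\ge\tfrac14(1-q)b^{-2c_1}.$$

A union bound and (S4) give $\mathbb P(Y_H[f]\ne Y_H[D])\le b^{1/2-a_0}$, which is negligible in comparison. So $b^{a_0}\mathbb P(|Y_H[D]|\ge\gamma)\to\infty$, and Lemma 4 applies with $L=a_0$.

*The signal is at most $\gamma$.* With probability $1-o(1)$ the cluster of $v$ misses $v_{a_0+1}$. By (S5), the probability that $f\ne D$ at some leaf below $v_{a_0}$ is at most

$$b^{t+a_0}\big(2b^{1/2-h}+O(b^{-3t})\big)=o(1).$$

Outside these exceptional events, $|Z|\le\sum_u|Y^u[f]|$, where $u$ runs over the $b^{a_0+d_0}$ descendants of $v_{a_0}$ of height $t-d_0$. Each is at distance at least $d_0$ from $v$. By Cauchy–Schwarz, (S1) and Lemma 5,

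$$\mathbb E\sum_u|Y^u[f]|\le C\Lambda\,b^{a_0+d_0}\,b^{(t-d_0-H)/2}=C\Lambda\,b^{(3a_0+d_0-\ell)/2}\le C\Lambda b^{-a_0/2}=o(\gamma).$$

Markov's inequality completes the proof. ∎

To see that $1/2$ is optimal, take $F=F_N$. All $N$ gaps then equal $2\sum_\mu\prod_i\xi_i^\mu g_i^v$. These products form a single broadcast process with correlation $q^N$. In its cluster representation $Z\ge0$, and $\mathbb P(R=0)\to0$ by (T3). The prototype is therefore stable with probability at least $1/2-o(1)$.

### C. Activations with Few Turning Points

**Theorem 8 (Half Depth).**

(a) Let $F(x)=x^n$ with $n=2\lceil\log^3N\rceil$. If $h\le h_*/2-C\log\log N$, all prototypes are simultaneously stable with probability $1-o(1)$.

(b) Fix $m$ and $B$. Let $h\le B\log N$, and let $F$ have at most $m$ turning points. For large $N$, a prototype with $\ell\ge m+2$ and $t\ge d_1$ is stable with probability at most $1-c$, where $c>0$ is a constant.

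Together with Theorem 6(b), part (b) shows that such activations hold no hierarchy of depth $h\ge d_1+m+2$. Its proof needs one more lemma. For a function $f$ on the cube, put

$$\phi(z)=\mathbb E_0\Big[f(x)\prod_{i'}(1+zx_{i'})\Big],\qquad z\in\mathbb C.$$

This is the multilinear extension of $f$ at $(z,\dots,z)$, so $\phi(\rho)$ is the mean of $f$ at bias $\rho$.

**Lemma 9 (Slow Decay).** Let $f$ be a function of $S$ that has at most $m$ sign changes and vanishes for $|S|>\sqrt N\log^2N$. If $t\ge d_1$ and $N$ is large, then

$$\Phi:=\max_{|z|\le2q^t}|\phi(z)|\le C\max_{1\le a\le m+1}|\phi(q^{t+2a})|.$$

*Proof of Theorem 8.* (a) Choose $C$ so that $q^h\ge N^{-1/2}\log^6N$. We have $\log V=O(\log^2N)$. By Hoeffding's inequality, with probability $1-o(1)$,

$$|S(x^\mu)-Nq^{d(v,\mu)}|\le\sqrt N\log^2N$$

for all $v$, $i$ and $\mu$. Fix $v$ and $i$, and condition on any $x$ satisfying these inequalities for that pair. This leaves the law of $y$ unchanged.

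Let $D_0=2n(Nq^t)^{n-1}$. By the mean value theorem, $D(x^\mu)=(1+o(1))D_0$ for every leaf below $v$. Every other leaf has $|S|+1\le Nq^{t+1}$, so those leaves contribute at most $Vq^{n-1}D_0=o(D_0)$ in absolute value.

The sum over the leaves below $v$ has conditional mean at least $\frac12D_0(bq)^t$. Reveal $y$ from $v$ downward. There are at most $2b^z$ nodes $z\ge1$ steps below $v$, and each changes the conditional mean by at most $4D_0(bq)^{t-z}$. The squares of these bounds sum to $O(D_0^2(bq)^{2t}/b)$. Azuma's inequality gives $\mathbb P(\Delta\le0\mid x)\le e^{-cb}$. Finally $NVe^{-cb}\to0$, since $\log(NV)=O(\log N\log K)=o(b)$.

(b) Let $f=D\,\mathbf 1\{|D|\le\tau,\ |S|\le\sqrt N\log^2N\}$. This function satisfies the hypotheses of Lemma 9. There are $b^{t+m+1}\le b^{h-1}$ leaves below $v_{m+1}$. By (S5) and Hoeffding's inequality, $f=D$ on all of them with probability $1-o(1)$. Also by (S5), each of them satisfies

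$$b^{t+m+1}\,\mathbb Ef(x^\mu)^2\le\varepsilon^2\tau^2,\qquad\varepsilon^2=3b^{-1/2}.\tag{S9}$$

For $0\le a\le m+1$, let $X_a$ be $Y^{v_a}[f]$, omitting the leaves below $v_{a-1}$ when $a\ge1$. Its leaves have bias $\rho=q^{t+2a}$, so

$$|\mathbb EX_a|\ge\tfrac12(bq)^{t+a}|\phi(q^{t+2a})|.\tag{S10}$$

We bound its second moment with Lemma 5. At bias $\rho$, let $\hat f_j$ be the common value of $\hat f(I)$ for $|I|=j$. Then

$$\phi(\rho+z)=\sum_j\binom{N'}j\hat f_j\,(1-\rho^2)^{-j/2}z^j.$$

Parseval's identity on the circle $|z|=q^t$ gives

$$\Phi^2\ge\sum_j\binom{N'}j\hat f_j^2q^{2tj}=W(t)\ge W(t+a).$$

With (S9), Lemma 5 at $H=s=t+a$ now yields

$$\mathbb EX_a^2\le\frac{\Lambda_a^2}{1-q},\qquad\Lambda_a=\max\{\varepsilon\tau,\ (bq)^{t+a}\Phi\}.\tag{S11}$$

Let $\mathcal A$ be the event that the edges above $v_0,\dots,v_{m+1}$ are all closed. It has probability $(1-q)^{m+2}$ and is independent of $(X_a)_a$. On $\mathcal A$, outside an event of probability $o(1)$, we have $Z=X_0$, and each $X_a$ with $a\ge1$ is the sum of another cluster.

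Suppose first that $\Lambda_0=\varepsilon\tau$. By (S11) and (S6), $|X_0|\le\tau<|R|$ with probability $1-o(1)$.

Otherwise $\Lambda_a=(bq)^{t+a}\Phi$ for every $a$. By Lemma 9 and (S10), some $a\ge1$ has $|\mathbb EX_a|\ge c'\Lambda_a$. By (S11) and Paley–Zygmund, $|X_a|\ge c'bq\Lambda_0/2$ with probability bounded below. Meanwhile $|X_0|\le\sqrt b\,\Lambda_0$ with probability $1-o(1)$. Given everything else, at least one of the two signs for the cluster of $v_a$ makes $|R|\ge|X_a|$.

In both cases $\mathbb P(|R|>|Z|)$ is bounded below by a positive constant, and (S3) applies. ∎

## S3. Proofs of the Lemmas

### A. Proof of Lemma 2

Let $x$ have bias $\rho\ge0$ and put $\bar x_i=x_i-\rho$. The identity

$$e_k(\bar x_1,\dots,\bar x_n)=\sum_{i\le n}\bar x_i\,e_{k-1}(\bar x_1,\dots,\bar x_{i-1})$$

is a sum of martingale differences, and $|\bar x_i|\le2$. Induction on $k$ using (T1) gives $\|e_k(\bar x_1,\dots,\bar x_n)\|_r^2\le(4r)^k\binom nk$. Since $\binom{N'}k\ge(N'/j)^k$ for $k\le j$, we obtain $\|P_k(\bar x)\|_r\le\eta_j^k$. Expanding $P_j(x)=\sum_k\binom jk\rho^{j-k}P_k(\bar x)$ gives

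$$\|P_j(x)-\rho^j\|_r\le(\rho+\eta_j)^j-\rho^j.\tag{S12}$$

Let $u$ be at distance $d$ from $v$, so that $\rho=\rho_0q^d$. If $d\le\log N/(4\lambda)$, then $\rho\ge j\eta_j$, and so $(\rho+\eta_j)^j\le e\rho^j$. Otherwise $\kappa^d\ge2^j$, and we use $(\rho+\eta_j)^j\le(2\rho)^j+(2\eta_j)^j$. In both cases,

$$\|P_j(x^u)\|_r\le e\rho_0^j(\kappa q^j)^d+(2\eta_j)^j.\tag{S13}$$

For $u$ of height $s$ put $\Psi_u=\beta^sy^uP_j(x^u)$. If $u$ is off the path $v_0,\dots,v_\ell$ and has parent $u'$, then the conditional mean of $\Psi_u$ given the state of $u'$ is $\Psi_{u'}/b$. Telescoping gives

$$\sum_\mu y^\mu P_j(x^\mu)=\sum_{a=0}^\ell\omega_a\Psi_{v_a}+\sum_{u\text{ off the path}}(\Psi_u-\Psi_{u'}/b).$$

Here $\omega_a$ is the number of off-path children of $v_a$ divided by $b$, with $\omega_0=1$ if $v$ is a leaf. Thus $\omega_0\in\{1,1+1/b\}$, and $\omega_a\le1$ for $a\ge1$. Write $\Sigma=\beta^t\rho_0^j$, and note that $\beta^2\le b\theta\le b/2$. We bound the terms in three groups.

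*The node itself.* By (S12), $\|\omega_0\Psi_v-\Sigma\|_r\le(2N^{-1/4}+1/b)\Sigma$.

*Its ancestors.* By (S13), $\|\Psi_{v_a}\|_r\le e\Sigma\theta^a+\beta^{t+a}(2\eta_j)^j$. The sum over $a\ge1$ is $O(\theta\Sigma+b^{h/2}(2\eta_j)^j)$.

*The remaining nodes.* Reveal the path first, and then the other nodes with parents before children. The terms $\Psi_u-\Psi_{u'}/b$ are martingale differences of norm at most $2\|\Psi_u\|_r$. At most $2b^z$ nodes leave the path at $v_a$ and lie $z\ge1$ steps below it. For such a node, of height $s=t+a-z$, (S13) gives

$$\|\Psi_u\|_r\le e\Sigma\,\theta^a\Big(\frac\kappa{bq}\Big)^z+\beta^s(2\eta_j)^j.$$

The squares of the first terms sum to $O(\Sigma^2\kappa^2/b)$. The squares of the second terms sum to at most

$$(2\eta_j)^{2j}\sum_s2b^{h-s}\beta^{2s}\le4b^h(2\eta_j)^{2j}.$$

Applying (T1) and adding the three groups proves the lemma. ∎

### B. Proof of Lemma 3

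Put $\rho=q^d$ and $\delta=\sqrt N\rho$. At each site the pair takes the value $(x,x')\in\{\pm1\}^2$ with probability $\frac14(1+\rho(x+x')+q^{2s}xx')$. The reference law is the same expression with $\rho=0$. The likelihood ratio is therefore

$$\prod_{i'}(1+\rho\zeta_{i'}),\qquad\zeta_{i'}=\frac{x_{i'}+x'_{i'}}{1+q^{2s}}\in[-2,2].$$

On the event $|\sum\zeta_{i'}|\le\sqrt{N/\delta}$, its logarithm is $O(\sqrt\delta)=o(1)$. Under either law the $\zeta_{i'}$ are independent with mean in $[0,2\rho]$. By Hoeffding's inequality, the complementary event has probability at most $2e^{-1/(32\delta)}$. This is $O(b^{-3d})$, because

$$1/\delta\ge(1+\lambda(d-d_1))\log^3N,\qquad d\log b\le A\,(d-d_1+O(\log N))\log N.\qquad∎$$

### C. Proof of Lemma 4

Let $U$ be the set of $b^L$ nodes of level $L$ outside the branch of the root that contains $v$. They all lie at distance $\ell+L\ge d_1$ from $v$. For $u\in U$ put

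$$\Xi_u=\mathbf 1\{\text{the edge above }u\text{ is closed}\}\,\min(Y^u[D]^2/\gamma^2,1).$$

When that edge is closed, $Y^u[D]$ is the sum of a whole cluster not containing $v$. Different $u$ give different clusters. By (T3), it is enough to show that $\sum_u\Xi_u\to\infty$ in probability.

Given $(x^u)_{u\in U}$, the $\Xi_u$ are independent with means $f(x^u)$, for one function $0\le f\le1$. Let $\bar f=\mathbb E_0f$. By hypothesis $b^L\bar f\to\infty$, so the additive error in Lemma 3 is $o(\bar f^2)$. Hence $\mathbb E\Xi_u=(1+o(1))\bar f$. For $u\ne u'$ at distance $2s$, Lemma 3 and (T2) give

$$\mathbb E\,\Xi_u\Xi_{u'}\le(1+o(1))\|T_{q^s}f\|_2^2\le(1+o(1))\bar f^{\,2-\alpha_s},\qquad\alpha_s=\frac{2q^{2s}}{1+q^{2s}}.$$

The final bound also holds for $s=0$, since $\Xi_u^2\le\Xi_u$. At most a fraction $b^{s-L}$ of ordered pairs are at distance $2s$. Therefore

$$\frac{\mathbb E(\sum\Xi_u)^2}{(\mathbb E\sum\Xi_u)^2}\le(1+o(1))\sum_{s=0}^Lb^{s-L}\bar f^{-\alpha_s}.$$

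We bound the terms using $\bar f\ge b^{-L}$.

- The term $s=0$ is $1/(b^L\bar f)=o(1)$.
- The terms $1\le s\le(1-\alpha_1)L/2$ total at most $Lb^{-(1-\alpha_1)L/2}=o(1)$.
- For larger $s<L$ we eventually have $L\alpha_s\le1/2$, so these terms total $O(b^{-1/2})$.
- The term $s=L$ is at most $\exp(2q^{2L}L\log b)\le\exp(2ALq^L)=1+o(1)$, because $L\ge a_0$.

The ratio thus tends to one. By Chebyshev's inequality, $\sum\Xi_u\ge b^L\bar f/2$ with probability $1-o(1)$. ∎

### D. Proof of Lemma 5

Hölder's inequality gives $W(s)\le W(0)^{1-s/H}W(H)^{s/H}$, which is the first bound.

There are at most $b^{s+s'}$ ordered pairs of leaves below $u$ whose last common ancestor has height $s'$. Both leaves of such a pair are joined to $u$ with probability $q^{s+s'}$, independently of $x$. Their normalized coordinates have correlation $(q^{2s'}-\rho^2)/(1-\rho^2)\in[0,q^{2s'}]$. It follows that $\mathbb Ef(x^\mu)f(x^\nu)\le W(s')$, and so

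$$\mathbb EX^2\le\sum_{s'=0}^s(bq)^{s+s'}W(s')\le\Lambda^2b^{s-H}\sum_{s'=0}^sq^{s-s'}\le\frac{\Lambda^2b^{s-H}}{1-q}.\qquad∎$$

### E. Proof of Lemma 9

Let $Q=\sqrt N\log^2N$. Let $\nu$ be the signed measure on $[-1,1]$ defined by $\int\psi\,d\nu=\mathbb E_0[f\,\psi(S/Q)]$. Then

$$\phi(z)=(1-z^2)^{N'/2}\int e^{sQ\operatorname{artanh}z}\,d\nu(s).\tag{S14}$$

Put $\alpha_j=\int s^j\,d\nu$ and $\alpha=\max_{0\le j\le m}|\alpha_j|$. We first show that these few moments control all smooth test functions.

Choose points $s_1<\dots<s_{m'}$ in $[-1,1]$, with $m'\le m$, that separate the sign changes of $\nu$. Let $\pi_j(s)=\prod_{k\le j}(s-s_k)$. Then $|\int\pi_j\,d\nu|\le2^m\alpha$ for $j\le m'$. The measure $\pi_{m'}\,d\nu$ has constant sign, so also $\int|\pi_{m'}|\,d|\nu|\le2^m\alpha$. Newton's interpolation formula reads

$$\psi(s)=\sum_{j<m'}\psi[s_1,\dots,s_{j+1}]\,\pi_j(s)+\psi[s_1,\dots,s_{m'},s]\,\pi_{m'}(s).$$

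A divided difference of order $j$ is bounded by $\sup|\psi^{(j)}|$, including for complex-valued $\psi$. Hence

$$\Big|\int\psi\,d\nu\Big|\le(m+1)2^m\alpha\,\max_{j\le m}\sup_{[-1,1]}|\psi^{(j)}|.$$

Apply this to $e^{\zeta s}$ minus its Taylor polynomial of degree $m$. For $|\zeta|\le1$ it gives

$$\int e^{\zeta s}\,d\nu=\sum_{j\le m}\frac{\alpha_j\zeta^j}{j!}+O(\alpha|\zeta|^{m+1}).\tag{S15}$$

Now let $\zeta_0=Qq^t\le1/\log N$, and define $\Pi(\omega)=\sum_{j\le m}\alpha_j\zeta_0^j\omega^j/j!$. The largest modulus $\|\Pi\|$ of its coefficients is at least $\alpha\zeta_0^m/m!$. For $z=q^t\omega$ with $|\omega|\le2$, we have $(1-z^2)^{N'/2}=1+o(1)$ and $Q\operatorname{artanh}z=\zeta_0(\omega+o(1))$. By (S14) and (S15), uniformly on this disc,

$$\phi(q^t\omega)=\Pi(\omega)+o(1)\|\Pi\|.$$

In particular $\Phi\le C\|\Pi\|$. A polynomial of degree at most $m$ is determined by its values at the fixed points $q^2,q^4,\dots,q^{2m+2}$. Therefore

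$$\|\Pi\|\le C\max_{1\le a\le m+1}|\Pi(q^{2a})|\le C\max_{1\le a\le m+1}|\phi(q^{t+2a})|+o(1)\|\Pi\|.$$

Absorbing the last term into the left side proves the lemma. ∎
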